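# Finite State Pursuit Games: The Advantage of Time-Varying over Stationary Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{X_t\}$ be a controlled Markov process with $N$ states and an absorbing capture state. Fix a stationary strategy for the pursuer, and suppose that every stationary evader is caught within $N$ steps with probability at least $\epsilon$, from every initial state. An evader who may consult a clock is then caught within $N$ steps with probability at least $c\sqrt N\,2^{-N}\epsilon$, and this order is best possible.

Two-player games with bounded nonnegative payoffs and the one-step minimax equality are also treated. Confining the minimizer to stationary strategies multiplies the $N$-step value by at most $2^{N-1}$, and this constant is exact. If the maximizer is compensated by lengthening the deadline from $m$ to $n$, where $N\le m\le n$, the worst factor, for pure stationary strategies of either player, has logarithm $\frac{Nm}{en}(1+O(m/n))+O(\log N)$. For $m=n\to\infty$ its exponential base is placed between $3^{1/3}$ and $e^{1/e}$, but is not determined.

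## I. Introduction

Stationary strategies suffice in discounted stochastic games [2] and, under capture conditions, in pursuit games of unlimited duration [1]. They do not suffice when there is a deadline. The size of the loss has been studied for a single maximizing controller [3], [4]. This paper determines its order for an evader, and bounds it from both sides for each player of a game.

Let the states be $0,1,\dots,N$, with $N\ge2$, where $0$ is the absorbing capture state. At state $i$ the *pursuer* picks $\alpha\in U_i$, the *evader* picks $\beta\in V_i$, and the process moves to $j$ with probability $p_{ij}(\alpha,\beta)$. The sets $U_i,V_i$ are arbitrary; in particular they may be sets of mixed actions. A *stationary* strategy is a vector $u\in\prod U_i$ or $v\in\prod V_i$. Write $P(u,v)$ for the matrix of transitions among $1,\dots,N$, and $\|\cdot\|$ for the largest row sum. For fixed $u$, put

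$$\epsilon_m=\inf_v\big(1-\|P^m(u,v)\|\big),\qquad \epsilon'_n=\inf_{v^1,\dots,v^n}\big(1-\|P(u,v^1)\cdots P(u,v^n)\|\big).$$

These are the capture probabilities assured, from every initial state, against stationary and against time-varying evaders.

The conditions of Kushner and Chamberlain [1] are stated in terms of $\epsilon_N$. The first step of their main proof converts $\epsilon_N>0$ into $\epsilon'_N>0$, with no estimate. This raises several questions. How small can $\epsilon_N'/\epsilon_N$ be? Does the loss persist for long deadlines? How much extra time removes it? What happens when both players are active?

To state the answers, let the pursuer collect a score $r_i(\alpha,\beta)$ at each step before capture, and put

$$H_i(x;\alpha,\beta)=\sum_{j=1}^Np_{ij}(\alpha,\beta)x_j+r_i(\alpha,\beta).$$

The only assumption is the following.

**(A)** The scores are bounded and nonnegative, and $\sup_\alpha\inf_\beta H_i=\inf_\beta\sup_\alpha H_i\equiv (Tx)_i$ for every $x$.

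Define $(T_ux)_i=\inf_\beta H_i(x;u_i,\beta)$ and $(T^vx)_i=\sup_\alpha H_i(x;\alpha,v_i)$, and let $W^n$, $\underline W^n(u)$, $\overline W^n(v)$ be the $n$th iterates of $T$, $T_u$, $T^v$ at $0$. By backward induction, $W^n$ is the value of the $n$-step game with unrestricted strategies. The other two vectors are what $u$ and $v$ guarantee against an unrestricted opponent. Thus $\underline W^n(u)\le W^n\le\overline W^n(v)$. The choice $r_i=p_{i0}$ gives capture probabilities. The cost games of [1] with nonnegative costs are obtained by exchanging the players' names.

Three constants, depending also on $N$, measure the worth of a clock. Each is the least number that works for all games satisfying (A).

- $G(m,n)$: for every $u$, $\;\epsilon_m\le G\,\epsilon'_n$.
- $G_E(m,n)$: for each $\eta>0$, some $v$ has $\overline W^m(v)\le G_E\,W^n+\eta$.
- $G_P(m,n)$: for each $\eta>0$, some $u$ has $W^m\le G_P\,\underline W^n(u)+\eta$.

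When $u$ is fixed and $r_i=p_{i0}$, we have $\epsilon'_n=\min_iW_i^n$. Hence $G\le G_E$. The main results are

$$G(N,N)\asymp\frac{2^N}{\sqrt N},\qquad G_E(N,N)=2^{N-1},$$

and, for each of the three constants and $N\le m\le n$,

$$\log G(m,n)=\frac{Nm}{en}\Big(1+O\Big(\frac mn\Big)\Big)+O(\log N).$$

For equal deadlines $m=n\ge N$ the loss is $2^{\Theta(N)}$, however long the deadline. The loss in passing from $\epsilon_N$ to $\epsilon'_n$ is polynomial in $N$ exactly when $n$ is at least of order $N^2/\log N$.

The closest earlier result is that of Li, Wang and Yang [3]. For one maximizing controller and a long enough horizon, they show that a stationary strategy retains a fraction $N^{-O(N)}$ of the optimal reward. Zhang, Ji and Du [4] obtain a loss $O(N)$ when the reward counts visits to the initial state. The idea of passing through a discounted problem, used in Theorem 3, comes from [3]. Their comparison of discounted and finite-horizon values is made for one fixed Markov chain. That does not suffice for an evader, whose time-varying optimum must be bounded from below. Theorem 3 covers both players, with loss at most $(N+1)e^N$ for equal deadlines $n\ge N$. The lower bounds here do not apply to a lone maximizer with a fixed initial state, and no optimality is claimed in that case.

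The memory needed for additive near-optimality under a deadline is studied in [5], and limiting comparisons of discounted and $n$-step values in [6]. For matrix families with independently chosen rows, switching does not increase the asymptotic growth rate of products [7]. The phenomenon found here is therefore a transient one.

## II. Markov Games with a Deadline

Lemma 1 compares discounted and finite-horizon values. Theorems 1 and 2 treat the deadline $N$. Theorems 3 and 4 give upper and lower bounds for general deadlines, and the Corollary evaluates them. Vector inequalities are componentwise, and a scalar added to a vector is added to each component. The constants $c$, $C$ and those implied by $O$ and $\asymp$ are absolute.

Each of the operators $S=T,T_u,T^v$ is monotone. It satisfies $S(x+a)\le Sx+a$ for $a\ge0$, and $S(bx)\le bSx$ for $b\ge1$. Its iterates at $0$ are nondecreasing. Consequently, if $T^vZ\le bZ+\eta$ with $b\ge1$ and $\eta\ge0$, then

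$$x\le a(Z+s)\ \Longrightarrow\ T^vx\le ab(Z+s+\eta)\qquad(a\ge1,\ s\ge0).\tag{1}$$

In all examples $r_i=p_{i0}$, surplus states lead directly to $0$, and $o(1)$ refers to $\delta\to0$. A *waiting state* passes to the next state of a line with probability $\delta$, and otherwise stays. There are $\binom th$ ways to cross $h$ waiting states within $t$ steps. Each has probability $(1-o(1))\delta^h$, and at most $\delta^h$.

**Lemma 1.** *For $\theta>0$ define $\sigma_0(t)=1$ and, for $k\ge1$,*

$$\sigma_k(0)=0,\qquad \sigma_k(t+1)=\min\{1,\ \sigma_k(t)+\theta\sigma_{k-1}(t)\}.$$

*A. Assume (A), and let $S$ be $T$ or $T_u$. If $Z\ge0$ and $SZ\ge(1+\theta)Z$, then $S^n0\ge\sigma_N(n)Z$.*

*B. If $n\ge N$ and $\theta=\binom nN^{-1/N}$, then $\sigma_N(n)\ge1/(N+1)$.*

**Proof.** 1°. Let $\phi$ be convex on $[0,\infty)$, with $\phi(0)=0$ and slopes in $[0,1]$. Apply it to vectors componentwise. For a substochastic row $p$ and $x\ge0$, $r\ge0$,

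$$\phi(p\cdot x+r)\le\phi(p\cdot x)+r\le p\cdot\phi(x)+r.$$

Since $\phi$ is continuous and nondecreasing, it commutes with suprema and infima. Hence $\phi(Sx)\le S\phi(x)$.

Choose $z_1>\dots>z_N>0$ to include all the positive components of $Z$, and put $z_0=\infty$, $z_{N+1}=0$. Let $\phi_t$ vanish at $0$ and have slope $\sigma_k(t)$ on $(z_{k+1},z_k)$. By induction on $t$, $\sigma_k(t)$ is nonincreasing in $k$, so $\phi_t$ is convex.

Fix $k\ge1$ and put $d=z_k-z_{k+1}$. The interval from $(1+\theta)z_{k+1}$ to $(1+\theta)z_k$ has length $(1+\theta)d$. On it the slope of $\phi_t$ is at least $\sigma_k(t)$. On its part above $z_k$, which has length at least $\theta d$, the slope is at least $\sigma_{k-1}(t)$. So $\phi_t$ increases over the interval by at least

$$(\sigma_k(t)+\theta\sigma_{k-1}(t))\,d\ge\sigma_k(t+1)\,d.$$

Summing these increments gives $\phi_t((1+\theta)Z)\ge\phi_{t+1}(Z)$.

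Now $\phi_0(Z)=0$. If $S^t0\ge\phi_t(Z)$, then

$$S^{t+1}0\ge S\phi_t(Z)\ge\phi_t(SZ)\ge\phi_{t+1}(Z).$$

Since $\phi_n(z)\ge\sigma_N(n)z$, part A follows.

2°. Give a 0–1 word $\omega$, of length $|\omega|\le n$ and with $j(\omega)\le N$ ones, the label $\sigma_{N-j(\omega)}(n-|\omega|)$. Start from the empty word. Repeatedly replace any word of length less than $n$ and label less than $1$ by $\omega0$ and $\omega1$. This preserves the sum of the labels weighted by $\theta^{j(\omega)}$. At the end every label is $0$ or $1$. If $\Omega$ is the set of final words with label $1$, then

$$\sigma_N(n)=\sum_{\omega\in\Omega}\theta^{j(\omega)},\tag{2}$$

and every word of length $n$ with $N$ ones has a prefix in $\Omega$.

Put $\mu=(n+1)/(N+1)$. Call a word of length $n$ with $N$ ones *good* if the positions of its ones satisfy $t_j\ge j\mu$ for all $j$. With $t_0=0$ and $t_{N+1}=n+1$, the $N+1$ gaps $t_j-t_{j-1}$ have mean $\mu$. Rotating the gaps so as to start at a minimum of $t_j-j\mu$ produces a good word; this is the cycle lemma [8]. So there are at least $\binom nN/(N+1)$ good words.

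Let $\omega$ be a prefix of a good word, and put $a=N-j(\omega)$. Then $n-|\omega|\le(a+1)\mu-1$. The number of good words extending $\omega$ is therefore at most

$$f(a)=\binom{(a+1)\mu-1}{a}=\exp\sum_{l=1}^a\psi\Big(\frac l{a+1}\Big),\qquad\psi(x)=\log\Big(1+\frac{\mu-1}x\Big).$$

The function $\psi$ is convex, so

$$\psi\Big(\frac l{a+1}\Big)\le\frac{a+1-l}{a+1}\,\psi\Big(\frac l{a+2}\Big)+\frac l{a+1}\,\psi\Big(\frac{l+1}{a+2}\Big).$$

Summing over $l$ gives $\log f(a)\le\frac a{a+1}\log f(a+1)$, a known property of averages of convex functions [9]. Thus $f(a)\le f(N)^{a/N}=\theta^{-a}$. Counting good words by their prefixes,

$$\frac{\theta^{-N}}{N+1}\le\sum_{\omega\in\Omega}\theta^{j(\omega)-N}.$$

With (2), this proves B. Q.E.D.

**Theorem 1.** *Assume (A). For each $\eta>0$ there are stationary $u,v$ with*

$$\overline W^N(v)\le2^{N-1}\,\underline W^N(u)+\eta.$$

*Moreover $G_E(N,N)=2^{N-1}$.*

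**Proof.** 1°. We build a vector $Z$ one component at a time, in the manner of Dijkstra's algorithm [10]. Suppose that $Z_1,\dots,Z_{k-1}$ are known, and let $Z^{k-1}$ have these components followed by zeros. Renumber the remaining states so that $(TZ^{k-1})_i$, $i\ge k$, is largest at $i=k$. Put

$$Z_k=\min\{Z_{k-1},\,(TZ^{k-1})_k\},\qquad Z_0=\infty.$$

Choose $u_k$ so that $(T_uZ^{k-1})_k\ge Z_k-\eta$. Induction on $k$ gives $\underline W^k_k(u)\ge Z_k-k\eta$. Hence $\underline W^N(u)\ge Z-N\eta$, and in particular $Z\le W^N$.

Given $i$, let $k$ be the first index with $Z_k=Z_i$. Then $Z_k<Z_{k-1}$, so $Z_i=(TZ^{k-1})_k\ge(TZ^{k-1})_i$. The indices below $k$ are exactly those with $Z_j>Z_i$. Thus there is a $v_i$ such that, for every $\alpha$,

$$r_i(\alpha,v_i)+\sum_{j:\,Z_j>Z_i}p_{ij}(\alpha,v_i)Z_j\le Z_i+\eta.\tag{3}$$

The remaining terms $p_{ij}Z_j$ sum to at most $Z_i$. So $\overline W^1(v)\le Z+\eta$ and $T^vZ\le2Z+\eta$. By (1), $\overline W^N(v)\le2^{N-1}(Z+N\eta)$. Since $\eta$ is arbitrary, the first assertion follows.

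2°. For sharpness, consider the following game. At state $j$ the evader may *run*, which moves the process to $j-1$, or *stand*. If he stands, the pursuer may *press*, which moves it to $j-1$ with probability $\delta$, or *strike*, which captures with probability $\delta^j$. Otherwise the state is unchanged. The pursuer's choice matters only when the evader stands, so (A) holds.

Running shows that $W^t_j=0$ for $t<j$. Standing then gives

$$W^j_j\le\max\{\delta W^{j-1}_{j-1},\ \delta^j\},\qquad W_0^0\equiv1.$$

Hence $W^N_N\le\delta^N$.

Let a stationary evader run at $j$ with probability $q_j$, and start at $N$. If some $q_j\ge\sqrt\delta$, constant pressing captures with probability at least $\delta^{N-1/2}$. Otherwise the evader stands throughout with probability $1-o(1)$. The pursuer then presses $N-1$ times and strikes once. Against a standing evader this captures with probability

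$$\sum_{k=0}^{N-1}\binom{N-1}k\delta^k(1-\delta)^{N-1-k}\,\delta^{N-k}=(2-\delta)^{N-1}\delta^N.$$

Letting $\delta\to0$ gives $G_E(N,N)\ge2^{N-1}$. Q.E.D.

The pursuer in this example times his strike. When his strategy is stationary too, the constant drops by a factor of order $\sqrt N$. The proof uses two published results.

*Brègman's inequality* [11]. A square 0–1 matrix with positive row sums $d_i$ has permanent at most $\prod(d_i!)^{1/d_i}$.

*The Kolmogorov–Rogozin inequality* [12]. For independent integer-valued random variables $Y_a$,

$$\max_t\Pr\Big(\sum_a Y_a=t\Big)\le C\Big(\sum_a\big(1-\max_t\Pr(Y_a=t)\big)\Big)^{-1/2}.$$

Loop erasure was combined with an anti-concentration estimate, for reversible chains, by Norris, Peres and Zhai [13]. Step 3° below follows that idea.

**Theorem 2.** *Assume (A), and let each $U_i$ be a single point. For each $\eta>0$ there is a stationary $v$ with $\overline W^N(v)\le C\,2^NN^{-1/2}\,W^N+\eta$. Moreover,*

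$$\binom{N-1}{\lfloor N/2\rfloor}\le G(N,N)\le\frac{C\,2^N}{\sqrt N}.$$

**Proof.** 1°. Keep only finitely many actions, including a nearly optimal one for each state and each of the $N$ steps. This raises $W^N$ arbitrarily little. We may therefore assume that (3) holds with $\eta=0$, where $Z\le W^N$. Fix that $v$. By (3), no score is ever collected from a state with $Z_i=0$, so these states may be deleted.

Introduce a terminal vertex $*$, and give the edges the weights

$$q_{ij}=p_{ij}Z_j/Z_i,\qquad q_{i*}=r_i/Z_i.$$

The weight of a walk is the product of its edge weights. Then $\overline W^N_i(v)/Z_i$ is the total weight of the walks from $i$ to $*$ with at most $N$ steps.

Divide the edges out of each state into two classes. The first leads to $*$ or to strictly larger $Z$, and the second contains the rest. Each class has total weight at most $1$.

2°. Fix $i$. Let $Q_\ell$ be the total weight of the self-avoiding paths $\pi=(x_1,\dots,x_\ell,*)$ with $x_1=i$. We claim that

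$$Q_\ell\le\min\Big\{2^\ell,\ \binom N\ell2^{\ell/2}\Big\}.\tag{4}$$

Independently for each state and each class, select at most one edge, each edge being selected with probability equal to its weight. Then $Q_\ell$ is the expected number of such paths in the selected graph. That graph has out-degrees at most $2$, which gives the first bound.

Distinct paths with the same set $X$ of states determine distinct bijections from $X$ to $(X\setminus\{i\})\cup\{*\}$ along selected edges. By Brègman's inequality there are at most $2^{\ell/2}$ of these. This proves (4).

3°. Group the walks by their chronological loop erasure $\pi$. A walk with erasure $\pi$ consists, for $a=1,\dots,\ell$, of a closed walk at $x_a$ avoiding $x_1,\dots,x_{a-1}$, followed by the next edge of $\pi$. The generating function of these walks, by length, is

$$F_\pi(z)=q(\pi)\,z^\ell\prod_{a=1}^\ell\frac1{1-f_a(z)}.$$

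Here $q(\pi)$ is the weight of $\pi$, and $f_a$ generates the first returns to $x_a$ that avoid $x_1,\dots,x_{a-1}$. The weight of a closed walk equals its probability. Hence $f_a(1)\le1$ and $f_a(z)\le z$ on $[0,1]$. Since $q/2$ is substochastic, $\sum_\pi F_\pi(1/2)\le1$. Put $\Lambda(\pi)=\sum_af_a(1/2)$.

Suppose first that $\Lambda(\pi)>N/40000$. The function $F_\pi(z/2)/F_\pi(1/2)$ generates the law of $\ell+\sum Y_a$, where the $Y_a$ are independent and

$$\Pr(Y_a=0)=1-f_a(1/2)\ge1/2.$$

By the Kolmogorov–Rogozin inequality, the coefficient of $z^t$ in $F_\pi$ is $O(2^tN^{-1/2}F_\pi(1/2))$. Summing over $t\le N$ and over these $\pi$ gives $O(2^N/\sqrt N)$.

4°. Suppose now that $\Lambda(\pi)\le N/40000$, and put $z=2^{-1/2}$. By the Cauchy–Schwarz inequality, $f_a(z)\le\sqrt{f_a(1/2)f_a(1)}$, and hence

$$\sum_af_a(z)\le\sqrt{\ell\,\Lambda(\pi)}\le N/200.$$

Also $(1-f)^{-1}\le e^{2f}$ for $0\le f\le2^{-1/2}$. So the coefficients of $F_\pi$ of degree at most $N$ sum to at most

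$$z^{-N}F_\pi(z)\le q(\pi)\,2^{(N-\ell)/2}e^{N/100}.$$

By (4), these paths contribute at most

$$e^{N/100}\,2^{N/2}\sum_{\ell=1}^N\min\Big\{2^{\ell/2},\binom N\ell\Big\}.$$

For $\ell\le0.9N$ the minimum is at most $2^{0.45N}$. For $\ell>0.9N$ it is at most $2^{0.47N}$, by the entropy bound on binomial coefficients. The contribution is thus at most $N2^{0.99N}=O(2^N/\sqrt N)$.

This proves the first assertion. Applying it at a state where $W^N_i$ is least gives the upper bound on $G$.

5°. Let $h=\lfloor N/2\rfloor$. Arrange in a line $h$ waiting states, one *gate*, $N-h-1$ states that are passed in one step each, and then $0$. At the gate the evader may *go* on, or *stop*. Stopping leads to capture with probability $\delta$, and otherwise back to the first state.

From the first state, the gate is reached at time $h$ at the earliest, and going at any later time postpones capture beyond time $N$. So the evader who stops at time $h$, and otherwise goes, shows that $\epsilon'_N\le\delta^{h+1}$.

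The evader who always stops is caught from the first state with probability at least $(1-o(1))\binom{N-1}h\delta^{h+1}$. For every other pair of a stationary strategy and an initial state, the probability is at least $\delta^h$. Letting $\delta\to0$ gives the lower bound. Q.E.D.

**Theorem 3.** *Assume (A). Let $m\ge1$, $n\ge N$ and $\theta=\binom nN^{-1/N}$. For each $\eta>0$ there are stationary $u,v$ with*

$$\overline W^m(v)\le(N+1)(1+\theta)^m\,\underline W^n(u)+\eta.$$

*Thus $G$, $G_E$ and $G_P$ are at most $(N+1)(1+\theta)^m$.*

**Proof.** Take $b>1+\theta$. The contraction $T/b$ has a fixed point $D\ge0$, which is a discounted value. Where $D_i>0$, we have $(TD)_i>(1+\theta)D_i$. So some $u$ satisfies $T_uD\ge(1+\theta)D$, and Lemma 1 gives

$$D\le(N+1)\,\underline W^n(u).$$

For $\eta'>0$, some $v$ satisfies $T^vD\le bD+\eta'$. By (1), $\overline W^m(v)\le b^m(D+m\eta')$. Since $\underline W^n(u)\le n\sup r$, it suffices to take $b$ close to $1+\theta$ and $\eta'$ small. Q.E.D.

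**Theorem 4.** *Let $k,s\ge2$ be integers with $ks\le N\le m\le n$. Each of $G(m,n)$, $G_E(m,n)$ and $G_P(m,n)$ is at least*

$$\frac1{kn}\binom{m-2}s\binom n{k(s-1)}^{-1/k}\ \ge\ \frac1{3N^2}\Big(\frac{k(m-s-1)}n\Big)^s.\tag{5}$$

**Proof.** 1°. Put $d=s-1$, $a=\binom n{kd}^{1/k}$ and $\kappa=a\delta^d$. Form a line of $k$ blocks of $d$ waiting states each, ending in $0$. Between blocks $l$ and $l+1$ place gate $l$. There the evader may go on, or stop. Stopping leads to capture with probability $\kappa^{k-l}$, and otherwise to an entry state $e$.

The state $e$ has $k$ exits. Exit $0$ leads to the head of the line, and exit $l\ge1$ leads to gate $l$. Exit $l$ is taken with probability $\delta\kappa^l$; with the remaining probability the process stays at $e$. This uses $ks$ states.

Let the evader stop at a gate when he has come to it directly from $e$, and go otherwise. The probability that a departure from $e$ occurs at a given time, and leads to capture by time $n$ without a return to $e$, is at most

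$$(k-1)\delta\kappa^k+\delta\binom n{kd}\delta^{kd}=k\delta\kappa^k.$$

Hence $\epsilon'_n\le W^n_e\le nk\delta\kappa^k$.

Now let $v$ be stationary. Let $l$ be the first gate at which it stops, with $l=k$ if there is none. Consider the plays that leave $e$ by exit $l-1$, cross block $l$, and are then captured. They contain $s$ waits, counting the one at $e$, and at most two steps at gates. So the probability of capture from $e$ within $m$ steps is at least

$$(1-o(1))\binom{m-2}s\,\delta\kappa^{l-1}\,\delta^d\,\kappa^{k-l}=(1-o(1))\binom{m-2}s\frac{\delta\kappa^k}a.\tag{6}$$

This has order $\delta^{kd+1}$. From any other state, capture occurs within $N$ steps with probability at least $\delta^{kd}$. Thus (6) is a lower bound for $\epsilon_m$ when $\delta$ is small, and the left side of (5) is a lower bound for $G$ and $G_E$.

2°. For $G_P$, give the gates to the pursuer, and let the evader choose at each step which single exit of $e$ is open. An unrestricted pursuer goes on at a gate reached directly from $e$, and stops at the next gate. He obtains (6), whichever exits are opened.

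If a stationary $u$ stops at some gate $l$, the evader always opens exit $l$. If it stops nowhere, he always opens exit $0$. In either case $\underline W^n_e(u)\le n\delta\kappa^k$. This gives the bound for $G_P$.

3°. The inequality in (5) follows from

$$\binom{m-2}s\ge\frac{(m-s-1)^s}{s\cdot d!},\qquad d!\le e\sqrt d\,\Big(\frac de\Big)^d,\qquad a\le\Big(\frac{en}{kd}\Big)^d,$$

together with $ek^2s\sqrt d\le3N^2$. Q.E.D.

**Corollary.** *Let $\Gamma$ be any of $G,G_E,G_P$.*

*A. For all $N\le m\le n$,*

$$\frac{Nm}{14n}-O(\log N)\le\log\Gamma(m,n)\le\frac{Nm}n+\log(N+1),$$

$$\log\Gamma(m,n)=\frac{Nm}{en}\Big(1+O\Big(\frac mn\Big)\Big)+O(\log N).$$

*B. For $N\ge6$,*

$$\frac{3^{\lfloor N/3\rfloor}}{3N^2}\le\liminf_{n\to\infty}\Gamma(n,n)\le\limsup_{n\to\infty}\Gamma(n,n)\le N^{O(1)}e^{N/e}.$$

*C. $\;c\,2^N/N^3\le G_P(N,N)\le2^{N-1}$.*

**Proof.** In Theorem 3, $\log\Gamma\le m\theta+\log(N+1)$. We have $\theta\le N/n$ and, for $n>N$,

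$$\theta\le\frac{(N!)^{1/N}}{n-N},\qquad (N!)^{1/N}=\frac Ne+O(\log N).$$

These give the upper bounds in A and B. In A, use the first estimate for the first assertion and whenever $n<2m$, and the second estimate otherwise.

For the lower bounds in A, take $k=\lceil en/m\rceil$ and $s=\lfloor N/k\rfloor$. Then $3\le k\le4n/m$. If $s\ge2$, then $s+1\le3m/(2k)$, and (5) gives

$$\log\Gamma\ge\frac Nk\Big(1+\log\Big(1-\frac3{2k}\Big)\Big)-O(\log N).$$

If $s<2$, the same bound follows from $\Gamma\ge1$, which is seen from a game with immediate capture. The bracket exceeds $0.3$ and equals $1-O(m/n)$. This proves A.

For the lower bound in B, take $k=3$ and $s=\lfloor N/3\rfloor$ in (5). For C, use Theorem 1 and, when $N\ge4$, the left side of (5) with $k=2$ and $s=\lfloor N/2\rfloor$. Q.E.D.

**Remark on randomization.** The lower bounds for the evader remain valid when his stationary strategies may randomize in the examples. Theorem 1 was proved in that form. In Theorems 2 and 4, the plays counted visit no gate twice. The probability of timely capture without a repeated gate is an average of its values under pure stationary strategies, so the same estimates hold.

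Step 2° of Theorem 4 does require the pursuer's choices at the gates to be pure. A randomizing pursuer can still lose an exponential factor, as the following game shows.

Let $B=\lfloor(N-2)/6\rfloor\ge1$ and $n\ge N$. Place $B$ gates in series before $0$. At each gate the pursuer takes either a *long* route, through one waiting state, or a *short* route. The short route reaches the next gate (or $0$) with probability $\delta/x$, and otherwise a state from which capture is impossible. Put $n_0=n-1-B$ and $x=2B/(n_0-B)$.

At the initial state the evader has two options. The first leads to the first gate with probability $\rho$, and otherwise to the safe state. The second leads to the first gate through $4B$ waiting states. If $J$ long routes are taken, the two capture probabilities are $(1-o(1))(\delta/x)^B$ times

$$\rho\,x^J\binom{n_0}J\qquad\text{and}\qquad\delta^{4B}x^J\binom{n_0}{4B+J},$$

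respectively. Raising $J$ by one at least doubles the first expression and at least halves the second. Choose $\rho$ so that the first at $J=B$ equals the second at $J=0$. Let $w$ be this common value times $(\delta/x)^B$.

An unrestricted pursuer secures $(1-o(1))w$. A stationary pursuer, who takes the long route at gate $l$ with probability $q_l$, obtains at most $w\prod_l(1+q_l)/2$ against the first option and $w\prod_l(2-q_l)/2$ against the second. The product of these two bounds is at most $(9/16)^Bw^2$. As $\delta\to0$, his loss is therefore at least $(4/3)^B$.

The best exponential rate for a randomizing pursuer is not determined here. Neither is the exact base in part B of the Corollary, which lies between $3^{1/3}=1.4422\ldots$ and $e^{1/e}=1.4446\ldots$.
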